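# Exact Collaborative Spacecraft Tracking under Rank-Deficient Feedback using Randomized Sensor Scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spacecraft that service a defunct satellite may measure only some components of their position relative to it. Nino, Patil, Petersen, Phillips and Dixon obtain convergence to a neighborhood of the target under a trackability condition, which requires the combined measurement to have full rank. This work weakens that condition for sensors that depend analytically on a steerable gimbal angle. The measurement directions need only span the space as the gimbals move, so one scalar target measurement on one servicer can suffice.

The dynamics are unknown, second order and locally Lipschitz, with known bounds, positive definite input gains and a bounded target trajectory. A communication-free controller that uses relative positions alone is shown to give semi-global exponential convergence to a prescribed neighborhood. If the measurements are noise-free and the disturbances come from an unknown finite-dimensional autonomous system, the errors converge to zero with probability one, while every derivative of the gimbal angles stays bounded. The new condition is necessary. When the combined measurement has constant deficient rank, no deterministic strategy with such gimbal motion guarantees zero error. The exact result uses growing memory and sampling rates, and no convergence rate is claimed for it.

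## 1 Introduction

On-orbit inspection, repair and debris removal require servicing spacecraft to match the motion of an object that does not cooperate. The forces on the object and on the servicers are poorly known, relative velocity is rarely measured, and a given sensor may resolve only part of the relative position.

The result in [1] treats these difficulties with a distributed observer and a Lyapunov-based deep neural network. Servicer $i$ measures $C_i(q_0-q_i)$ for a constant matrix $C_i$. The target is called trackable if $\sum_i C_i^\top C_i$ has full rank, a notion that [1] takes from its reference 24. Under this condition and further gain conditions, the main theorem of [1] gives exponential convergence to a ball whose radius depends on the uncertainty.

Later work removes the residual error when the measurements are complete. Exponential convergence to zero is obtained in [2] for networks that measure full relative positions and velocities. It is obtained in [3] for a single system that measures its full position but not its velocity. Heterogeneous agents and several targets are considered in [4].

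When measurements are incomplete, the missing directions are usually recovered from a known model, as in observers for jointly observable systems [5]. They can also be recovered by changing the sensing geometry over time, which yields a bounded error for a moving target [6]. Regulators that learn an unknown steady-state input feed back the regulated error itself (e.g., [7]). For linear time-invariant systems, robust regulation requires that this error be readable from the measurement [8]. These results do not decide whether an unknown nonlinear target can be tracked exactly when the network never has a full-rank measurement.

For example, suppose that one servicer measures $[\,1\ \ \cos\vartheta\ \ \sin\vartheta\,](q_0-q_1)$, where $\vartheta$ is a gimbal angle, and that no other servicer sees the target. Sweeping $\vartheta$ exposes every direction. However, an error that turns with the sensor and stays in its null space is never seen. Sweeping faster reduces this hidden error, but removing it in this way requires an unbounded slew rate.

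This work removes the hidden error with bounded, smooth gimbal motion. A small random dither is added to a periodic sweep. Incomplete records taken at different times are combined into candidate trajectories, and a candidate is accepted only if it reproduces a current record taken in random directions. Theorem 1 shows that this gives exact tracking almost surely under a condition called scan trackability, for noise-free measurements and autonomous disturbances. For fixed sensors the condition reduces to trackability, and the ball in [1] is replaced by exponential convergence to zero. Theorem 2 shows that scan trackability is necessary, and that randomization is necessary for sensors of constant deficient rank.

Several ideas are borrowed. Tachella, Chen and Davies [9] showed that a low-dimensional signal set is identifiable from unpaired incomplete measurements taken with several generic operators. Their result is the closest precedent for the estimator, although it concerns static identifiability. The covering argument in Lemma 5 follows the method of [10]. Allowing a learner to abstain finitely often comes from [11], and the feedback is a unit-vector sliding-mode law [12]. The contribution here is a causal estimator that works inside the feedback loop without a model or a dimension bound, together with the converse results.

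## 2 Notation and Preliminaries

Let $[n]\triangleq\{1,\dots,n\}$. The Euclidean and induced norms are written $\|\cdot\|$, Lebesgue measure is written $\operatorname{meas}$, and $A^+$ is the pseudoinverse of $A$. Set $\operatorname{un}(\xi)\triangleq\xi/\|\xi\|$ for $\xi\ne0$ and $\operatorname{un}(0)\triangleq0$. The jet of a signal $x$ is $Jx\triangleq(x,\dot x,\ddot x)$. Differential relations hold almost everywhere.

### 2.1 Algebraic Graph Theory

The graph $\mathcal G$ is static and undirected, with nodes $\mathcal V=[N]$, neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. If $\mathcal G$ is connected, then $\mathcal L$ is positive semidefinite and its kernel is spanned by the vector of ones.

### 2.2 Analytic Sensors and Interpolation

Let $C(\vartheta)$ be a matrix with $n$ columns that is real analytic on an open interval containing $[-1,1]$. Let $E$ be the range of $\int_{-1}^1C^\top C\,d\vartheta$, and let $\Pi$ be the orthogonal projector onto $E$. Then $E^\perp=\bigcap_\vartheta\ker C(\vartheta)$, so $C(\vartheta)=C(\vartheta)\Pi$.

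**Lemma 1.** *(a) Every interval of positive length in $[-1,1]$ contains angles $\alpha^1,\dots,\alpha^n$ for which there are matrices $R^1,\dots,R^n$, with ranges in $E$, such that*
$$\sum_{m=1}^nR^mC(\alpha^m)=\Pi. \tag{1}$$
*(b) There are $c_1>0$ and $\gamma\in(0,1]$ such that, for all $\epsilon>0$ and all nonzero $\xi\in E$,*
$$\operatorname{meas}\{\vartheta\in[-1,1]:\|C(\vartheta)\xi\|\le\epsilon\|\xi\|\}\le c_1\epsilon^\gamma .$$

*Proof.* For nonzero $\xi\in E$, the analytic function $C(\cdot)\xi$ is not identically zero. It therefore vanishes on no interval, and it vanishes to infinite order at no point.

(a) Choose the angles successively so that each reduces the dimension of $E\cap\bigcap_m\ker C(\alpha^m)$, until this space is trivial. Choose any remaining angles arbitrarily. The matrix obtained by stacking the $C(\alpha^m)$ has kernel $E^\perp$, and the blocks of its pseudoinverse satisfy (1).

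(b) The argument is the standard sublevel-set estimate (cf. [13]). Consider the compact set $[-1,1]\times\{\xi\in E:\|\xi\|=1\}$. Each point has a neighborhood $I\times O$, with $I$ an interval, on which a fixed component $\psi$ of $C(\cdot)\xi$ satisfies $|\psi^{(k)}|\ge c>0$ for some $k\ge0$. Fix $\xi\in O$ and let $\ell=\operatorname{meas}\{\vartheta\in I:|\psi(\vartheta)|\le\epsilon\}$.

If $k=0$, this set is empty for $\epsilon<c$, so $\ell\le2\epsilon/c$. If $k\ge1$ and $\ell>0$, a greedy choice gives $k+1$ points of the set with mutual distances at least $\ell/(2k+1)$. The divided difference of $\psi$ at these points equals $\psi^{(k)}/k!$ at some point of $I$. Hence
$$c/k!\le(k+1)\,\epsilon\,\big((2k+1)/\ell\big)^k,$$
which gives $\ell=O(\epsilon^{1/k})$. A finite subcover proves the claim for $\epsilon\le1$. Taking $c_1\ge2$ covers $\epsilon>1$. ∎

**Lemma 2.** *Let $0<h\le1$, and let $\ddot x$ be $B$-Lipschitz on $[t-5h,t]$. Suppose a polynomial $P$ of degree at most two is within $\delta$ of $x$ at three points of this interval that are at least $h$ apart. Then $\|JP(t)-Jx(t)\|\le c_0(Bh+\delta h^{-2})$ for an absolute constant $c_0$.*

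*Proof.* Subtract from $P$ the second-order Taylor polynomial of $x$ at $t$. The difference has norm at most $B(5h)^3/6+\delta$ at the three points. For $k=0,1,2$, the $k$-th derivatives of the Lagrange basis polynomials are bounded by $25h^{-k}$ on the interval. ∎

## 3 Problem Formulation

### 3.1 System Dynamics

The defunct spacecraft, indexed by $0$, and the servicers $i\in\mathcal V$ obey
$$\ddot q_0=f_0(w,q_0,\dot q_0),\qquad \ddot q_i=f_i(w,q_i,\dot q_i)+g_i(q_i)u_i. \tag{2}$$
Here $q_0,q_i,u_i\in\mathbb R^n$, with $n=3$ for spacecraft, and $w(t)\in\mathbb R^{n_w}$ is an unmeasured exogenous signal. The functions $f_0,f_i,g_i$ are unknown. A *plant* is a choice of these functions, of $w$, and of the initial conditions. It is fixed before the controller makes any random draw.

**Assumption 1.** The functions $f_0,f_i,g_i$ are locally Lipschitz, and $g_i+g_i^\top$ is positive definite. The signals $q_0,\dot q_0,w$ are bounded on $[0,\infty)$, and $w$ is Lipschitz in time.

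The next assumption is used only for exact tracking with steerable sensors and for Corollary 1.

**Assumption 2.** The signal $w$ solves $\dot w=S(w)$ for some locally Lipschitz $S$. Neither $S$ nor $n_w$ is known.

Assumption 2 allows chaotic disturbances. It holds for the orbital model in [1], where $w$ consists of the orbital radius, its rate and the orbital angular velocity. The disturbance of that model is absorbed into $f_i$, and $g_i=I_3$ in rectangular coordinates. Only the dynamics on the compact operating region of Section 5 enter the proofs, so singularities outside that region play no role.

### 3.2 Multi-Spacecraft Sensing Model

Define the tracking error $e_i\triangleq q_0-q_i$. Servicer $i$ measures
$$d_{i,j}\triangleq q_j-q_i\quad(j\in\mathcal N_i),\qquad y_i\triangleq C_i(\vartheta_i)e_i, \tag{3}$$
and selects its gimbal angle $\vartheta_i(t)\in[-1,1]$. It knows its own output matrix $C_i(\cdot)$, which is analytic as in Section 2.2 and has associated projector $\Pi_i$.

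A sensor is *fixed* if $C_i$ is constant, and *steerable* otherwise. A servicer that does not see the target has $C_i=0$. The setting of [1] is the case in which all sensors are fixed. Measurements are noise-free except in Corollary 1.

**Assumption 3.** The graph $\mathcal G$ is connected.

### 3.3 Control Objective

Let $e\triangleq(e_i)_{i\in\mathcal V}$ and $z\triangleq Je$. The objective is $z\to0$, with each servicer using only its own measurements (3). The inputs must be bounded and continuous. The gimbal angles must be smooth, with every derivative bounded.

## 4 Control Design

Define
$$x_i\triangleq\Pi_ie_i,\qquad \eta_i\triangleq\sum_{j\in\mathcal N_i}d_{i,j}+x_i .$$
The controller uses an estimate of $J\eta_i$. For a fixed sensor, $x_i=C_i^+y_i$ is measured. For a steerable sensor, only $C_i(\vartheta_i)x_i$ is measured, and $x_i$ must be reconstructed.

The design parameters are a rate $\lambda>0$, a gain $K>0$, a period $T\in(0,1]$ and a dither amplitude $a\in(0,1/8]$. The index $i$ is omitted when only one servicer is involved. All random draws are mutually independent.

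### 4.1 Scanning and Learning-based Reconstruction

**Direct estimates.** Let $\Delta(t)\triangleq Te^{-3\lambda t}$. For a measured signal and $t\ge5T$, take the quadratic through its values at $t$, $t-\Delta(t)$ and $t-2\Delta(t)$. The jet of this quadratic at $t$ is the *direct estimate*.

**Coarse estimates.** A steerable sensor follows the sweep $\vartheta^\circ(t)\triangleq\frac12\sin(2\pi t/T)$ plus a smooth dither with values in $[0,a]$, specified below. It therefore visits every angle in $[-3/8,3/8]$ during every closed time interval of length $T$.

Fix angles $\bar\alpha^m\in[-3/8,3/8]$ and matrices $\bar R^m$ as in Lemma 1(a). Given $t\ge5T$, take the first visit to $\bar\alpha^m$ in each of $[t-5T,t-4T]$, $[t-3T,t-2T]$ and $[t-T,t]$. Let $P^m$ be the quadratic that interpolates $y$ at these three instants. The *coarse estimate* of $Jx(t)$ is $J\big(\sum_m\bar R^mP^m\big)(t)$.

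**Slots and records.** For each *level* $p\ge1$, set
$$h_p\triangleq2^{-p}T,\qquad D_p\triangleq6p+3,\qquad \tau_p\triangleq h_p/D_p,\qquad a_p\triangleq a(\tau_p/T)^p.$$
A level-$p$ *slot* is an interval $[\kappa h_p,(\kappa+1)h_p]$ with $\kappa$ a nonnegative integer. Its *phase* is $\varphi=\kappa\bmod2^p$. Its sample instants are $t_{\kappa,l}=\kappa h_p+(l-\frac12)\tau_p$ for $l\in[D_p]$. At a given level, $\vartheta^\circ(t_{\kappa,l})$ depends only on $\varphi$ and $l$, and is denoted by $\vartheta^\circ_{\varphi,l}$. The level is suppressed in this and similar notation.

Apply Lemma 1(a) to $[\vartheta^\circ_{\varphi,l},\vartheta^\circ_{\varphi,l}+a_p]$ to obtain deterministic angles $\alpha^m_{\varphi,l}$ and matrices $R^m_{\varphi,l}$ for $m\in[n]$. Define also the random probe angles
$$\alpha^0_{\varphi,l}\triangleq\vartheta^\circ_{\varphi,l}+a_pU_{p,l},$$
where the $U_{p,l}$ are uniform on $[0,1]$. They are drawn once and reused in every slot of level $p$.

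Fix a smooth $\beta:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$ and $\beta(0)=1$. Running a slot in *mode* $m\in\{0,\dots,n\}$ means setting
$$\vartheta(t)=\vartheta^\circ(t)+\sum_{l=1}^{D_p}\big(\alpha^m_{\varphi,l}-\vartheta^\circ_{\varphi,l}\big)\,\beta\Big(\frac{t-t_{\kappa,l}}{\tau_p}\Big) \tag{4}$$
during the slot. The result is the *record* $Y=(Y_l)_{l\in[D_p]}$, where $Y_l=y(t_{\kappa,l})=C(\alpha^m_{\varphi,l})x(t_{\kappa,l})$. When no slot is being run, $\vartheta=\vartheta^\circ$.

**Attempts.** Define
$$\Lambda_p\triangleq\max\Big\{2^p,\ a_p^{-1},\ \tau_p^{-3},\ \max_{\varphi,l}\sum_{m=1}^n\|R^m_{\varphi,l}\|\Big\},\qquad \epsilon_p\triangleq\Lambda_p^{-p}. \tag{5}$$
These numbers do not depend on the plant. An *attempt* at level $p$ has three steps.

1. Wait for the start of the next level-$p$ slot. Then draw a label $(b,m)$ uniformly from $\{1,2\}\times[n]$.
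2. Run two consecutive slots, the $b$-th in mode $0$ and the other in mode $m$. Store the mode-$m$ record with its level, phase and mode.
3. Let $Y^0$ and $\varphi$ be the record and phase of the mode-$0$ slot. Search for stored level-$p$ records $Y^1,\dots,Y^n$, of phase $\varphi$ and of modes $1,\dots,n$ respectively, such that
$$\max_{l\in[D_p]}\big\|C(\alpha^0_{\varphi,l})X_l-Y^0_l\big\|\le\epsilon_p,\qquad X_l\triangleq\sum_{m=1}^nR^m_{\varphi,l}Y^m_l. \tag{6}$$

An attempt lasts at most $3h_p$. It *succeeds* if such records exist, and *fails* otherwise.

On success, take the first passing tuple in a fixed order, and regard $X_l$ as a value at the $l$-th instant of the mode-$0$ slot. Split $X_1,\dots,X_{D_p}$ into $2p+1$ consecutive triples. For each triple, compute the jet of the interpolating quadratic at the last instant of the triple. The *fine estimate* is the coordinatewise median of these $2p+1$ jets.

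### 4.2 Distributed Observer-based Control Design

Each servicer runs its own cycles $[t_k,t_{k+1})$, $k\ge1$, with $t_1=5T$. Cycle $k$ begins with a wait of length $\Delta(t_k)$. For a fixed sensor, the cycle then ends. For a steerable sensor, attempts are made at levels $k,k-1,\dots,1$, in this order. The cycle ends at the first success, or after a failure at level $1$. Thus
$$\Delta(t_k)\le t_{k+1}-t_k\le4T.$$
The lower bound implies $t_k\to\infty$, so only finitely many events occur in bounded time.

At time $t_k$, the servicer estimates $Jx_i$ as follows.

- With a fixed sensor, it uses the direct estimate.
- With a steerable sensor, it uses the fine estimate from the cycle just ended, provided there is one and it lies within $\sqrt T$ of the coarse estimate at $t_k$. Otherwise it uses the coarse estimate.

Adding the direct estimates of $Jd_{i,j}$ for $j\in\mathcal N_i$ gives an estimate $\hat Z_i$ of $J\eta_i$, which is held on $[t_k,t_{k+1})$. On $[0,5T)$, set $\hat Z_i=0$. The control input is generated by
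$$\dot u_i=v_i\triangleq K\operatorname{un}(Q\hat Z_i),\qquad u_i(0)=0,\qquad Q\triangleq[\,4\lambda^2I_n\ \ 4\lambda I_n\ \ I_n\,]. \tag{7}$$
No data are exchanged between servicers.

### 4.3 Ensemble Analysis

Define $\mathcal H\triangleq\mathcal L\otimes I_n+\operatorname{blkdiag}(\Pi_1,\dots,\Pi_N)$, so that $(\eta_i)_{i\in\mathcal V}=\mathcal He$. Let
$$r_1\triangleq\dot e+2\lambda e,\qquad r_2\triangleq\dot r_1+2\lambda r_1,\qquad s\triangleq\mathcal Hr_2,\qquad \mu\triangleq\sum_{i\in\mathcal V}\|\hat Z_i-J\eta_i\|.$$
The $i$-th block of $s$ is $s_i=QJ\eta_i$. The quantity $\mu$ is the total estimation error, and it includes the relative velocity estimation error. Differentiating $\ddot e_i=f_0-f_i-g_iu_i$ yields
$$\dddot e_i=\Psi_i-g_iv_i,\qquad \Psi_i\triangleq\tfrac{d}{dt}(f_0-f_i)-\big(\tfrac{d}{dt}g_i\big)u_i. \tag{8}$$

**Definition 1.** The target is *scan trackable* if
$$\operatorname{rank}\sum_{i\in\mathcal V}\int_{-1}^1C_i(\vartheta)^\top C_i(\vartheta)\,d\vartheta=n .$$

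For fixed sensors this is the trackability condition of [1]. The scalar sensor in Section 1 satisfies it because $1$, $\cos\vartheta$ and $\sin\vartheta$ are linearly independent.

**Lemma 3.** *If Assumption 3 holds and the target is scan trackable, then $\mathcal H$ is positive definite.*

*Proof.* Both summands of $\mathcal H$ are positive semidefinite. If $e^\top\mathcal He=0$, then all $e_i$ equal one vector $\xi$, and $\Pi_i\xi=0$ for all $i$. Hence $C_i(\cdot)\xi\equiv0$ for all $i$, and Definition 1 gives $\xi=0$. ∎

## 5 Stability Analysis

Throughout this section, Assumptions 1 and 3 hold and the target is scan trackable. Consider the Lyapunov function candidate
$$V\triangleq\tfrac12\big(\lambda^2\|e\|^2+\|r_1\|^2+r_2^\top\mathcal Hr_2\big).$$
It is a positive definite quadratic form in $z$, so $\lambda_1\|z\|^2\le V\le\lambda_2\|z\|^2$ for some $\lambda_1,\lambda_2>0$. Let $M\triangleq\sqrt{\lambda_2/\lambda_1}$. For an arbitrary $\chi>0$, define the set of initial conditions and the operating region by
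$$\mathcal S\triangleq\{z:\|z\|\le\chi\},\qquad \mathcal D\triangleq\{z:\|z\|\le M\chi+2\}.$$

While $z\in\mathcal D$, Assumption 1 bounds $\ddot q_0$, $q_i$, $\dot q_i$ and $\ddot q_i$. By compactness, there are $\underline g,\overline g>0$ with $\xi^\top g_i\xi\ge\underline g\|\xi\|^2$ and $\|g_i\|\le\overline g$. Hence $u_i=g_i^{-1}(f_0-f_i-\ddot e_i)$ is bounded. The arguments of $f_0,f_i,g_i$ are bounded and Lipschitz in time, so $\|\Psi_i\|\le\overline\Psi$ for some constant $\overline\Psi$. Consequently, the blocks of
$$\Xi\triangleq(\Psi_i)_{i\in\mathcal V}+4\lambda\ddot e+4\lambda^2\dot e+\lambda r_2+\mathcal H^{-1}r_1$$
satisfy $\|\Xi_i\|\le\overline\Xi$ for some constant $\overline\Xi$. None of these bounds depends on $K$, $T$ or $a$. The gain is selected so that
$$K\ge\overline\Xi/\underline g. \tag{9}$$

Below, $c$ denotes constants that depend only on $\underline g,\overline g,\overline\Psi,\lambda,\chi,K$, the graph and the sensors. In particular, they do not depend on $T$, $a$, the level or the random draws.

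**Lemma 4.** *Let (9) hold and let $\varepsilon\in(0,1]$. There is $T^*\in(0,1]$ with the following property. For $T\le T^*$, $z(0)\in\mathcal S$ and every outcome of the draws, the solution exists on $[0,\infty)$, remains in $\mathcal D$, and satisfies*
$$\dot V\le-2\lambda V+c\mu, \tag{10}$$
$$\|z(t)\|\le M\|z(0)\|e^{-\lambda t}+\varepsilon. \tag{11}$$
*Moreover, every coarse estimate has error at most $\sqrt T/2$.*

*Proof.* Between updates, (2) and (7) form an ordinary differential equation that is locally Lipschitz in the state. The solution therefore exists and is unique as long as $z\in\mathcal D$. Consider the maximal such interval.

Differentiating $V$ gives
$$\dot V=\lambda^2e^\top r_1-2\lambda^3\|e\|^2+r_1^\top r_2-2\lambda\|r_1\|^2+s^\top\dot r_2 .$$
Using $\lambda^2e^\top r_1\le\lambda^3\|e\|^2+\lambda\|r_1\|^2$, the identity $r_1^\top r_2=s^\top\mathcal H^{-1}r_1$, and (8) yields
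$$\dot V\le-2\lambda V+\sum_{i\in\mathcal V}s_i^\top(\Xi_i-g_iv_i).$$
With $\hat s_i=Q\hat Z_i$,
$$s_i^\top g_i\operatorname{un}(\hat s_i)\ge\underline g\|\hat s_i\|-\overline g\|s_i-\hat s_i\|\ge\underline g\|s_i\|-2\overline g\|s_i-\hat s_i\|.$$
Together with (9), this gives (10) with the constant $2K\overline g\|Q\|$.

By (8), $\|\dddot e_i\|\le\overline\Psi+\overline gK$. The jets of $x_i$, $d_{i,j}$ and $\eta_i$ are therefore $c$-Lipschitz in time. By Lemma 2, a direct estimate at $t$ has error at most $c\Delta(t)$. Apply Lemma 2 with $h=T$ to each signal $C(\bar\alpha^m)x$ and use (1). This shows that a coarse estimate has error at most $cT$.

A fine estimate is used only if it lies within $\sqrt T$ of the coarse estimate, and estimates are held for at most $4T$. Hence $\mu\le c\sqrt T$ for $t\ge5T$, while $\mu\le c$ for $t<5T$. Integrating (10) gives $V(t)\le V(0)e^{-2\lambda t}+c\sqrt T$, and so
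$$\|z(t)\|\le M\|z(0)\|e^{-\lambda t}+cT^{1/4}.$$
Choose $T^*$ so that $cT^{1/4}\le\varepsilon$ and the coarse error $cT$ is at most $\sqrt T/2$ for all $T\le T^*$. Then $\|z\|\le M\chi+1$. The boundary of $\mathcal D$ is never reached, so the maximal interval is $[0,\infty)$. ∎

For the next two lemmas, let the hypotheses of Lemma 4 and Assumption 2 hold, and fix a servicer with a steerable sensor. Define its local state
$$\sigma\triangleq(w,q_0,\dot q_0,q_i,\dot q_i,u_i,v_i)\in\mathbb R^{n_\sigma},\qquad n_\sigma\triangleq n_w+6n.$$
By Lemma 4, $\sigma$ stays in a closed ball $\mathcal K$, of radius $\rho$, that does not depend on the draws. The value $v_i$ is constant during each cycle of this servicer. During a cycle, $\sigma$ therefore obeys an autonomous locally Lipschitz equation, which is the same for all cycles and does not involve the other servicers. Compose its vector field with the projection onto $\mathcal K$. The resulting field is unchanged on $\mathcal K$ and is globally Lipschitz, with some constant $L$.

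Fix a level $p$. Let $\mathsf x_l(\sigma)$ be the value of $\Pi(q_0-q_i)$ at time $(l-\frac12)\tau_p$ along the solution that starts from $\sigma$. By Grönwall's inequality, $\mathsf x_l$ is $2e^L$-Lipschitz.

Suppose the slots that produce $Y^0,\dots,Y^n$ in (6) start from the states $\boldsymbol\sigma=(\sigma^0,\dots,\sigma^n)\in\mathcal K^{n+1}$. By (1), the reconstruction error $X_l-\mathsf x_l(\sigma^0)$ equals
$$\tilde X_{\varphi,l}(\boldsymbol\sigma)\triangleq\sum_{m=1}^nR^m_{\varphi,l}C(\alpha^m_{\varphi,l})\big(\mathsf x_l(\sigma^m)-\mathsf x_l(\sigma^0)\big)\in E. \tag{12}$$
The residual in (6) is $C(\alpha^0_{\varphi,l})\tilde X_{\varphi,l}(\boldsymbol\sigma)$. The function $\tilde X_{\varphi,l}$ is deterministic. Let $\bar c\triangleq\max\{1,\max_{[-1,1]}\|C\|\}$ and $L_1\triangleq4e^L\bar c^{\,2}$. Both (12) and the residual are $L_1\Lambda_p$-Lipschitz in $\boldsymbol\sigma$ for the norm $\max_m\|\sigma^m\|$.

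Call level $p$ *reliable* if, for every phase $\varphi$ and every $\boldsymbol\sigma\in\mathcal K^{n+1}$,
$$\max_l\|C(\alpha^0_{\varphi,l})\tilde X_{\varphi,l}(\boldsymbol\sigma)\|\le2\epsilon_p\quad\Longrightarrow\quad\#\{l:\|\tilde X_{\varphi,l}(\boldsymbol\sigma)\|>\tau_p^3\}\le p. \tag{13}$$
Since (13) covers all of $\mathcal K^{n+1}$, it applies even though feedback makes the visited states depend on the probe angles.

**Lemma 5.** *For all sufficiently large $p$, level $p$ is reliable with probability at least $1-2^{-p}$.*

*Proof.* Write $\Lambda=\Lambda_p\ge2^p$. Take $p\ge2$ so large that $\Lambda\ge\max\{L_1,1+2\rho,6c_1\}$. The ball $\mathcal K$ has a deterministic $\Lambda^{-p-2}$-net with at most
$$(1+2\rho\Lambda^{p+2})^{n_\sigma}\le\Lambda^{(p+3)n_\sigma}$$
points. Moving each $\sigma^m$ to its nearest net point changes (12) and the residual by at most $L_1\Lambda^{-p-1}\le\epsilon_p\le\tau_p^3/2$.

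Suppose (13) fails. Then there are a phase, a tuple $\boldsymbol\sigma$ of net points and a set of $p+1$ indices $l$ for which
$$\|\tilde X_{\varphi,l}(\boldsymbol\sigma)\|>\tau_p^3/2,\qquad \|C(\alpha^0_{\varphi,l})\tilde X_{\varphi,l}(\boldsymbol\sigma)\|\le3\epsilon_p\le6\Lambda^{1-p}\|\tilde X_{\varphi,l}(\boldsymbol\sigma)\|. \tag{14}$$
Fix the phase, the tuple and the index set. The vectors $\tilde X_{\varphi,l}(\boldsymbol\sigma)\in E$ are then deterministic. The angles $\alpha^0_{\varphi,l}$ are independent over $l$ and uniform on subintervals of $[-1,1]$ of length $a_p$. By Lemma 1(b), the probability of (14) for one index is at most
$$c_1(6\Lambda^{1-p})^\gamma/a_p\le\Lambda^{2-\gamma(p-1)}.$$

There are at most $2^p2^{6p+3}\le\Lambda^9$ choices of phase and index set. Independence and a union bound show that (13) fails with probability at most
$$\Lambda^{\,9+(n+1)(p+3)n_\sigma+(p+1)(2-\gamma(p-1))}.$$
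The exponent is $-\gamma p^2+O(p)$, so it is at most $-1$ for large $p$. Finally, $\Lambda^{-1}\le2^{-p}$. ∎

**Lemma 6.** *For each level $p$, with probability one only finitely many attempts at that level fail.*

*Proof.* Partition $\mathcal K$ into finitely many Borel cells of diameter at most $\epsilon_p/(2e^LL_1\Lambda_p)$. The *type* of an attempt consists of the phase of its first slot and the cell that contains $\sigma$ at the start of that slot. There are finitely many types.

The type is determined before the label is drawn, and the label is uniform given the past. Fix a type and a label. The probability that the type occurs at least $k$ times, with the label absent from its first $k$ occurrences, is at most $(1-\frac1{2n})^k$. Hence, almost surely, every type that occurs infinitely often eventually receives all $2n$ labels.

Consider an attempt whose type has already received all labels. Suppose its mode-$0$ slot is the $b$-th and starts from $\sigma^0$. For each $m\in[n]$, an earlier attempt of the same type had label $(3-b,m)$, and so ran its $b$-th slot in mode $m$. That slot has the same phase as the current mode-$0$ slot. By Grönwall's inequality, its initial state satisfies $\|\sigma^m-\sigma^0\|\le\epsilon_p/(2L_1\Lambda_p)$.

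The expression (12) vanishes at $(\sigma^0,\dots,\sigma^0)$. These records therefore give residuals of norm at most $\epsilon_p/2$, and the attempt succeeds. Each type thus accounts for finitely many failures. ∎

**Theorem 1.** *Consider the system (2)–(3) with the design of Section 4. Let Assumptions 1 and 3 hold, and let the target be scan trackable. Fix $\lambda>0$, $\chi>0$, $\varepsilon\in(0,1]$ and $K$ satisfying (9). There is $T^*>0$, which depends on the plant only through $\underline g,\overline g,\overline\Psi$, such that the following hold for all $T\in(0,T^*]$, $a\in(0,1/8]$ and $z(0)\in\mathcal S$.*

*(i) For every outcome of the draws,*
$$\|z(t)\|\le M\|z(0)\|e^{-\lambda t}+\varepsilon\qquad\text{for all }t\ge0 .$$
*The inputs are bounded and Lipschitz, and the estimates $\hat Z_i$ are bounded. The gimbal angles are smooth, and each derivative has a bound that does not depend on the draws.*

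*(ii) If Assumption 2 also holds, then with probability one $z(t)\to0$, $\mu(t)\to0$, and*
$$u_i-g_i(q_0)^{-1}\big(f_0(w,q_0,\dot q_0)-f_i(w,q_0,\dot q_0)\big)\to0. \tag{15}$$
*With probability one, each dither also tends to zero together with all its derivatives.*

*(iii) If all sensors are fixed, the design is deterministic and Assumption 2 is not needed. In that case $\mu$ decays exponentially and*
$$\|z(t)\|\le\big(M\|z(0)\|+\varepsilon\big)e^{-\lambda t}\qquad\text{for all }t\ge0 .$$

*Proof.* (i) Lemma 4 and its proof give (11) and the boundedness of $u_i$ and $\hat Z_i$. By (7), $\|\dot u_i\|\le K$. The bumps in (4) have disjoint supports and are locally finite, so $\vartheta$ is smooth. During a level-$p$ slot,
$$\big|(\vartheta-\vartheta^\circ)^{(r)}\big|\le aT^{-r}\|\beta^{(r)}\|_\infty(\tau_p/T)^{p-r}\qquad(r\ge0). \tag{16}$$
Since $\tau_p/T\le2^{-p}$, the right side tends to zero as $p\to\infty$ for each fixed $r$. It is therefore bounded in $p$.

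(ii) Fix a servicer with a steerable sensor. By Lemma 5 and the Borel–Cantelli lemma, almost surely all sufficiently high levels are reliable. By Lemma 6, almost surely each level fails only finitely often. Assume both events.

In a cycle $k>p$, level $p$ is attempted only after a failure at level $p+1$ in the same cycle. Each level is therefore attempted only finitely often. It follows that every sufficiently late cycle $k$ ends with a success at some level $p_k$, and that $p_k\to\infty$. Consequently,
$$t_{k+1}-t_k\le\Delta(t_k)+\sum_{p\ge p_k}3h_p=\Delta(t_k)+6h_{p_k}\to0. \tag{17}$$
By (16), the dither and all its derivatives tend to zero.

Let $k$ be so large that $p=p_k$ is reliable. By (6) and (13), at most $p$ of the values $X_l$ differ from the true samples of $x$ by more than $\tau_p^3$. At least $p+1$ of the $2p+1$ triples therefore contain no such value. For each of these triples, Lemma 2 with $h=\tau_p$ and $\delta=\tau_p^3$ shows that the computed jet is within $c\tau_p$ of $Jx$ at the last instant of the triple. That instant is within $2h_p$ of $t_{k+1}$.

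The median of $2p+1$ numbers lies in any interval that contains $p+1$ of them. Hence the fine estimate is within $ch_{p_k}$ of $Jx(t_{k+1})$. The coarse estimate has error at most $\sqrt T/2$, so the fine estimate is the one selected for all large $k$.

The errors of the direct estimates also tend to zero. By (17), so do the errors caused by holding the estimates. A servicer with a fixed sensor uses only direct estimates and holds them for $\Delta(t_k)$. Therefore $\mu\to0$ almost surely, and (10) gives $V\to0$. The limit (15) follows from $u_i=g_i(q_i)^{-1}(f_0-f_i-\ddot e_i)$ and uniform continuity on compact sets.

(iii) Every estimate is direct, and $t_{k+1}-t_k=\Delta(t_k)\le1$. Hence $\mu(t)\le cTe^{-3\lambda t}$ for $t\ge5T$, while $\mu\le c$ for $t<5T$. By (10),
$$e^{2\lambda t}V(t)\le V(0)+c\int_0^te^{2\lambda t'}\mu(t')\,dt'\le V(0)+cT.$$
Reducing $T^*$ so that $cT^*/\lambda_1\le\varepsilon^2$ completes the proof. ∎

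**Remark 1.** Part (ii) is the main result. Part (iii) uses standard tools and is included to cover the setting of [1], where it replaces the residual ball by convergence to zero at a prescribed rate.

The gain conditions are also less restrictive. In arXiv:2501.04160, the requirement $\alpha_2>0$ forces the smallest eigenvalue of the interaction matrix to exceed one. The requirement $\alpha_1>0$ forces the Lipschitz constant of the dynamics and the Jacobian of the network to be small. Neither can be arranged by increasing the gains. Here, (9) and $T\le T^*$ can be met for every connected graph and every size of uncertainty. As in [1], selecting the gains requires bounds on the dynamics and on the interaction matrix.

The exact result uses increasingly fine samples of noise-free data. A version with one level tolerates small noise.

**Corollary 1.** *Let the hypotheses of Theorem 1(ii) hold, with $T^*$ reduced if necessary, and fix $T$ and $a$. Given a level $p$, modify the design by setting $\Delta\equiv h_p$ and making only one attempt per cycle, at level $p$. For every $\varepsilon'>0$ there are $p$ and $\nu>0$, depending on the plant, with the following property. If the measurements (3) carry additive noise that is fixed in advance and bounded by $\nu$, then (11) holds, and*
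$$\limsup_{t\to\infty}\|z(t)\|\le\varepsilon'$$
*with probability at least $1-\varepsilon'$. The bounds on the gimbal derivatives do not depend on $\varepsilon'$.*

*Proof.* Choose $\nu\le\tau_p^3$ so small that the noise changes each $X_l$ by at most $\tau_p^3$ and each residual in (6) by at most $\epsilon_p/2$. By Lemma 2, the direct and coarse estimates have errors at most $ch_p$ and $cT$. Lemma 4 therefore holds with $T^*$ and $\mathcal K$ independent of $p$, and Lemma 5 is unchanged.

Lemma 6 remains valid because its proof produces a noise-free residual of at most $\epsilon_p/2$. Conversely, a passing tuple has a noise-free residual below $2\epsilon_p$, so (13) applies to it.

For large $p$, level $p$ is reliable for all steerable sensors with probability at least $1-N2^{-p}$. On this event, the median argument shows that almost surely all late cycles produce a fine estimate with error at most $ch_p\le\sqrt T/2$. These estimates are selected, and cycles last at most $4h_p$. Hence $\mu\le ch_p$ eventually, and (10) gives $\limsup\|z\|\le c\sqrt{h_p}$. Taking $p$ large proves the accuracy claim. The last statement follows from (16). ∎

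## 6 Necessity of the Sensing Condition and of Randomization

A *strategy* is any causal rule that maps the measurements (3) of all servicers to inputs and gimbal angles, and for which the closed loop has a unique solution. It may be centralized, and it may use a random seed.

**Theorem 2.** *(i) Suppose the target is not scan trackable. For every plant there is a second plant, obtained by an arbitrarily small translation of the target, such that no strategy achieves $e\to0$ with probability greater than $1/2$ on both.*

*(ii) Suppose the matrix $\mathbf C(\vartheta)$ obtained by stacking $C_1(\vartheta_1),\dots,C_N(\vartheta_N)$ has constant rank less than $n$ on $[-1,1]^N$. Suppose a deterministic strategy achieves $e\to0$ on a plant with $f_0=f_i=0$, $g_i=I_n$ and $q_0\equiv0$, using gimbal angles of class $C^4$ whose first four derivatives are bounded. Then there are a bounded solution $w$ of a locally Lipschitz equation $\dot w=S(w)$ in $\mathbb R^3$ and a Lipschitz map $\omega$ with the following property. For every $\delta>0$, the strategy fails to achieve $e\to0$ when $f_i$ is replaced by $\delta\omega(w)$ for all $i\in\mathcal V$.*

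*Proof.* (i) There is an arbitrarily short $\xi\ne0$ with $C_i(\cdot)\xi\equiv0$ for all $i$. Replace $q_0$ by $q_0+\xi$, and $f_0(w,q,\dot q)$ by $f_0(w,q-\xi,\dot q)$. For each seed, the measurements and the servicer trajectories are unchanged, while every $e_i$ is shifted by $\xi$. The sets of seeds that succeed on the two plants are therefore disjoint.

(ii) The proof constructs a motion that the sensors do not see, and then an autonomous system that generates it.

Let $\vartheta(t)\in[-1,1]^N$ be the gimbal motion on the given plant. By the Arzelà–Ascoli theorem, there are times $t_k\to\infty$ such that $\vartheta(t_k+\cdot)$ converges in $C^3[0,1]$ to some $\vartheta_\infty$. The orthogonal projector $\mathbf P(\vartheta)$ onto $\ker\mathbf C(\vartheta)$ is smooth because the rank is constant. Choose a unit vector $\xi\in\ker\mathbf C(\vartheta_\infty(\frac12))$, and set
$$\psi_k(\theta)\triangleq\beta(\theta-\tfrac12)\,\mathbf P\big(\vartheta(t_k+\theta)\big)\xi\qquad(\theta\in[0,1]),$$
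extended by zero elsewhere. Then $\psi_k$ converges in $C^3$ to some $\psi_\infty$ with $\psi_\infty(\frac12)=\xi$.

Put $t_0=0$ and $\psi_0=0$, and pass to a subsequence such that
$$\|\psi_k-\psi_\infty\|_{C^3}\le e^{-2\pi k}\quad(k\ge1),\qquad t_{k+1}-t_k\ge2\pi e^{2\pi k}\quad(k\ge0).$$
The motion $\psi(t)\triangleq\sum_k\psi_k(t-t_k)$ vanishes near $t=0$, does not tend to zero, and satisfies $\mathbf C(\vartheta(t))\psi(t)\equiv0$.

Let $\Omega_\infty:\mathbb R\to[0,1]$ be Lipschitz and $2\pi$-periodic, equal to $1$ on $[0,1]$ and to $0$ on $[2,3]$. For $\varsigma\in(0,1]$, define
$$I(\varsigma)\triangleq\int_0^{2\pi}\frac{d\theta}{\Omega_\infty(\theta)+\varsigma(1-\Omega_\infty(\theta))}.$$
This function is continuous, with $I(1)=2\pi$ and $1/\varsigma\le I(\varsigma)\le2\pi/\varsigma$. Hence there is $\varsigma_k\le e^{-2\pi k}$ with $I(\varsigma_k)=t_{k+1}-t_k$. For $\phi=2\pi k+\theta$ with $\theta\in[0,2\pi)$, define
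$$\Omega(\phi)\triangleq\Omega_\infty(\theta)+\varsigma_k(1-\Omega_\infty(\theta)),\qquad \omega(\phi)\triangleq\psi_k''(\theta).$$

Each of $\Omega$ and $\omega$ is the sum of a Lipschitz periodic function and a locally Lipschitz remainder whose derivative is $O(e^{-\phi})$. The periodic part is a Lipschitz function of $(\cos\phi,\sin\phi)$, and the remainder is a Lipschitz function of $e^{-\phi}$. Thus $\Omega$ and $\omega$ are Lipschitz functions of the point $w=(\cos\phi,\sin\phi,e^{-\phi})$, $\phi\ge0$. A real Lipschitz function on a subset of $\mathbb R^3$ extends to a Lipschitz function on $\mathbb R^3$ [14]. Extend $\Omega$ and each component of $\omega$ in this way, and set
$$S(w)\triangleq\Omega(w)\,(-w_2,\ w_1,\ -w_3).$$

The solution from $w(0)=(1,0,1)$ is bounded and moves along the above curve with $\dot\phi=\Omega(\phi)$. By the choice of $\varsigma_k$, it satisfies $\phi(t_k+\theta)=2\pi k+\theta$ for $\theta\in[0,1]$. Therefore $\omega(w(t))=\ddot\psi(t)$ for all $t$.

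Now let $f_i=\delta\omega(w)$, and apply the original inputs and gimbal angles. Each $q_i$ becomes $q_i+\delta\psi$, so all measurements (3) are unchanged. This is therefore the closed-loop solution for the new plant. Its errors $e_i-\delta\psi$ do not tend to zero. ∎

The plants in Theorem 2(ii) satisfy Assumptions 1 and 2, with $\underline g=\overline g=1$ and $\overline\Psi\le1$ for small $\delta$. Consider again the scalar sensor of Section 1, whose rank is always one. By Theorem 1, a single randomized controller tracks every plant with these bounds and with $z(0)\in\mathcal S$ exactly, with probability one. By Theorem 2, every deterministic strategy with bounded gimbal derivatives fails on at least one of them.

## 7 Conclusion

A full-rank measurement is not required for exact collaborative tracking when the sensors can be steered and depend analytically on their gimbal angles. On a connected graph, with noise-free measurements and autonomous locally Lipschitz uncertainty, scan trackability is necessary and sufficient for semi-global almost-sure convergence to zero with smooth, bounded gimbal motion. For sensors of constant deficient rank, this guarantee requires randomization.

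The result establishes what the measurements make possible, and the estimator is not intended for flight in its present form. Its memory grows, its tolerances (5) are very small, and the time needed to improve on (11) is not bounded here. Convergence rates and efficient implementations remain open.
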